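# Marginal Particle Filtering Without Resampling: The Critical Particle Density and the Exact Error Exponent at Small State Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask whether the kernel sums in the marginal particle filter can replace resampling altogether. We let $N$ particles follow the state equation independently, so that only their weights interact, through Gauss transforms cut off at a fixed multiple of the state noise $\sigma$. The state is a discretized diffusion with incompressible drift on a torus of dimension $D\ge3$. The measurements are generated by the model, arrive once every $\sigma^{-2}$ steps, and have bounded log-likelihood. In the limit $\sigma\to0$, $N\sigma^{D-2}\to\lambda\in(0,\infty)$, we show that the filter has a phase transition at exactly $\lambda=I/\chi$. Here $I$ is the mutual information rate of the measurements, and $\chi$ is an entropy determined by two Gaussian random walks. Below this density the weights collapse. Above it, the worst mean square error over all time is $N^{-\gamma+o(1)}$, and we determine the exponent $\gamma\in(0,1]$. The Monte Carlo exponent $\gamma=1$ is reached only at a second density, which is at least $2\log2$ times the first.**

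***Index Terms*—Gauss transform, information rate, marginal particle filter, nonlinear filtering, phase transition, resampling.**

## I. INTRODUCTION

Consider a hidden state that evolves according to

$$x_k=f(x_{k-1})+\sigma\xi_k \tag{1}$$

where the $\xi_k$ are independent standard Gaussian vectors. Let $K$ be the transition density and $g_k$ the likelihood at step $k$. The posterior density obeys

$$p_k(y)\propto g_k(y)\int K(x,y)\,p_{k-1}(x)\,dx. \tag{2}$$

The marginal particle filter (MPF) [2] approximates (2) by drawing particles $x_k^i$ from a mixture $\sum_j\alpha_jK(x_{k-1}^j,\cdot)$ and giving them the weights

$$w_k^i\propto g_k(x_k^i)\,\frac{\sum_jw_{k-1}^jK(x_{k-1}^j,x_k^i)}{\sum_j\alpha_jK(x_{k-1}^j,x_k^i)}. \tag{3}$$

Mittelman and Miller [1] evaluate both sums with the improved fast Gauss transform (IFGT), which ignores sources beyond a fixed multiple of $\sigma$. They attribute the resampling stage of other filters to the approximation of a joint density rather than a marginal. They also observe that the bandwidth in (3) is imposed by the model. Their sampler nevertheless begins by drawing mixture indices at random, which is a resampling step.

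This raises the question of whether (3) alone keeps the weights from degenerating. Suppose that $\alpha_j=1/N$ and that each particle has exactly one child. The positions then do not depend on the data. In the sensor network of [1], for example, all nodes could generate them from a common seed and transmit only weights. However, two particles share weight only when they come within a few bandwidths of each other, and for small $\sigma$ this is rare.

We answer the question for the model of Section II, in the regime where a particle has a bounded expected number of encounters between measurements. Each encounter creates uncertainty about which particle descends from which. The error tends to zero uniformly in time if and only if this entropy is produced faster than the measurements supply information. We also find the exact exponent of the error.

The convergence theory of the MPF in [3] assumes a fixed horizon and multinomial resampling. The time-uniform bounds of [6], [7] and the small-step limits of [8] also concern filters that resample. The closest earlier algorithm is the stochastic mesh of Broadie and Glasserman [4], which applies the same weights to independent paths, backward in time, for optimal stopping. Its analysis in [5] gives a small error on a fixed horizon when $N\gg\sigma^{-D-4}$. We work with $N$ of order $\sigma^{2-D}$ on an unbounded horizon and obtain matching upper and lower exponents.

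Several ideas come from other fields. The scaling of $N$ is the Boltzmann–Grad scaling for colliding Brownian particles [9]. Moment criteria like ours govern multiplicative cascades [10] and kinetic exchange models [11], where the independence of the exchanges is assumed. Here it must be derived from the particle motion. The use of fractional moments to prove localization comes from directed polymers [12].

Section II gives the model, and Section III defines the filter and the encounter entropy. Section IV proves the two theorems, Section V discusses the choice of $N$, and Section VI concludes. The technical estimates are proved in the appendices.

## II. BACKGROUND

This section fixes the assumptions and the information rates used in the bounds.

### A. The Model

The state space is $\mathbb T=\mathbb R^D/\mathbb Z^D$ with $D\ge3$ and distance $d$. One unit of time consists of $n$ steps, and $\sigma^2=1/n$. The map $f$ is the flow, over time $1/n$, of a fixed $C^1$ divergence-free field $b$. The initial state is uniform. Since $f$ preserves volume, $K$ is doubly stochastic and every $x_k$ is uniform.

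At times $t=1,2,\dots$ a measurement $z_t$ is drawn, independently given the states, from a measurable density $g(z|x_{tn})$ with respect to a finite measure. We assume

$$e^{-L}\le g\le1. \tag{4}$$

Any bounded log-likelihood can be written this way, including the wrapped Cauchy bearing likelihood of [1]. We set $g_k=g(z_t|\cdot)$ if $k=tn$, and $g_k=1$ otherwise. The posterior of $x_{tn}$ given $z_{1:t}$ is $\pi_t$.

For an Euler scheme with bounded drift and identity diffusion matrix, the transition density over a bounded time $\tau$ lies between $c\tau^{-D/2}e^{-C|x-y|^2/\tau}$ and $C\tau^{-D/2}e^{-c|x-y|^2/\tau}$, uniformly in the step [13, Theorem 2.1]. We apply this to the drift $n(f(x)-x)$ and periodize. This gives

$$K^k\le\kappa_k:=C\max(1,n/k)^{D/2},\qquad K^k\ge c\quad(k\ge n/2). \tag{5}$$

Throughout, $c$ and $C$ are positive constants independent of $n$ and of time. When a horizon $T$ is being varied, dependence on it is written $C_T$.

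### B. Information Rates

Consider the same measurements of the stationary diffusion $dX=b(X)dt+dW$. Let

$$\mathcal L=\prod_{t=1}^Tg(z_t|X_t),\qquad \iota_T=\log\frac{\mathcal L}{p(z_{1:T})},\qquad \Phi_T(s)=\mathbb E e^{s\iota_T}$$

where $p$ is the density of the data. Define

$$I=\lim_{T\to\infty}\frac{\mathbb E\iota_T}{T},\qquad \Lambda(s)=\lim_{T\to\infty}\frac{\log\Phi_T(s)}{T}. \tag{6}$$

Thus $I$ is the mutual information rate, and $\Lambda(s)/s$ is its Rényi analogue of order $1+s$. The following facts are standard.

*Proposition 1:* The limits (6) exist, $\Lambda$ is convex, $\Lambda(s)\ge sI$, and $\Lambda'(0)=I$.

*Proof:* The unit-time transition density lies between two positive constants. Given the past, the law of the later states and measurements at integer times is therefore within constant factors of the stationary law. Hence $\iota$ is additive over consecutive intervals up to a bounded error, and so are $\mathbb E\iota_T$ and $\log\Phi_T(s)$. This gives the limits. Hölder's and Jensen's inequalities give convexity and $\Lambda(s)\ge sI$.

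Given the past, the mean of $\iota$ over the next $T$ times is $\mathbb E\iota_T+O(\sqrt T)$. Indeed, removing the first $\lceil\sqrt T\rceil$ measurements changes $\iota$ by $O(\sqrt T)$, and the rest is within $e^{-c\sqrt T}$ of stationarity in total variation. Hoeffding's lemma on successive intervals gives

$$T\Lambda(s)\le s\,\mathbb E\iota_T+C|s|\sqrt T+Cs^2T^2.$$

Divide by $T|s|$, and let $s\to0$ from either side and then $T\to\infty$. $\square$

For fixed $T$, the vector $(x_n,\dots,x_{Tn})$ converges in law to $(X_1,\dots,X_T)$ and has uniformly bounded density. Expectations of bounded measurable functions therefore converge. In particular, the analogue of $\Phi_T(s)$ for (1) tends to $\Phi_T(s)$.

## III. NONLINEAR FILTERING WITHOUT RESAMPLING

### A. The Filter

Fix a cutoff $0<R<\infty$. At step $k$ put $\phi_j=K(x_{k-1}^j,\cdot)$ and

$$J(y)=\{j:\ d(f(x_{k-1}^j),y)\le R\sigma\}.$$

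With $y=x_k^i$, define the stochastic matrix

$$B_k(i,j)=\begin{cases}\dfrac{\phi_j(y)\mathbf 1\{j\in J(y)\}}{\sum_{l\in J(y)}\phi_l(y)},& i\in J(y),\\[2mm] \mathbf 1\{j=i\},& i\notin J(y).\end{cases} \tag{7}$$

The first line is (3) with $\alpha_j=1/N$ and distant sources ignored. The second line keeps the cutoff from introducing bias.

---

**Algorithm 1: MPF without resampling**

- **Initialization:** Draw $x_0^1,\dots,x_0^N$ independently and uniformly, and set $w_0^i=1/N$.
- **for** $k=1,2,\dots$
  - Move each particle independently according to (1).
  - Set $w_k^i=g_k(x_k^i)\sum_jB_k(i,j)w_{k-1}^j$.
  - If $k=tn$, output $\hat\pi_t=\sum_i\bar w_t^i\delta_{x_k^i}$, where $\bar w_t^i=w_k^i/\sum_jw_k^j$.

**end for**

---

A target has on average $O(1+N\sigma^D)$ sources within range. In our regime, hashing on a grid evaluates (7) exactly at an expected cost of $O(N)$ per step, so no series expansion is needed.

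### B. Bounds Valid for Every $N$

Let

$$S_t=\sum_i(\bar w_t^i)^2,\qquad \mathrm{MSE}_t=\sup_{|h|\le1}\mathbb E(\hat\pi_th-\pi_th)^2$$

where the expectation covers both data and particles. The effective sample size is $1/S_t$.

*Proposition 2:* Fix the data. Start at any step from positions $x^j$ and nonnegative weights $w_j$ with $\sum w_j=1$ and $\sum w_j^2=S$. Let $x'^i,w_i'$ be the positions and unnormalized weights after a fixed number of steps containing $T$ measurements. Let $Qh(x)$ be the expectation, for the state started at $x$, of $h$ at the final state times the intervening likelihoods.

a) The sum $\sum_iw_i'h(x'^i)$ has mean $\sum_jw_jQh(x^j)$ and variance at most $4\|h\|_\infty^2S$.

b) For $0<\eta\le e^{-3}$, we have $\mathbb P(\sum_iw_i'<\eta e^{-LT})\le e\eta S$.

c) For $\beta\ge1$ and any event $\mathcal A$, we have $\mathbb E[\sum_i(w_i')^\beta;\mathcal A]\le3\sqrt{\mathbb P(\mathcal A)}\sum_jw_j^\beta$.

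Moreover, Algorithm 1 satisfies

$$\mathbb ES_t\le\mathrm{MSE}_t\le C\max_{u\le t}\mathbb ES_u. \tag{8}$$

*Proof:* See Appendix I.

### C. The Entropy of an Encounter

Take two independent standard Gaussian random walks in $\mathbb R^D$, indexed by $\mathbb Z$, and distribute their difference at time zero according to Lebesgue measure. Up to a common translation, this measure is invariant under time shifts and under exchange of the walks.

Form the $2\times2$ matrices (7) with $\sigma=1$ and $f$ the identity. Say that step $k$ is a *contact* if the walks are within $2R$ at time $k-1$. At other steps $B_k$ is the identity. By transience there are finitely many contacts, so the product $M=\cdots B_1B_0B_{-1}\cdots$ is well defined.

Let $\nu$ be the distribution of $M(1,2)$, restricted to the event that the first contact is step 1. It is a finite measure that depends only on $D$ and $R$. It charges $(0,1)$, since all the $B_k$ have positive diagonals and $B_1(1,2)>0$ on a set of positive measure. For $s>-1$ define

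$$\psi(s)=\int\big[1-a^{1+s}-(1-a)^{1+s}\big]\,\nu(da), \tag{9}$$

$$\chi=\psi'(0)=\int\Big[a\log\frac1a+(1-a)\log\frac1{1-a}\Big]\nu(da). \tag{10}$$

Then $\psi$ is strictly concave, $\psi(0)=0$, and $0<\chi<\infty$.

We also need a finite-window version. Let $M_m=B_m\cdots B_1$, and let $\psi_m(s)$ be the integral of $1-M_m(1,1)^{1+s}-M_m(2,1)^{1+s}$. Then

$$|\psi_m(s)-m\psi(s)|\le C\sqrt m. \tag{11}$$

To see this, replace $M_m(2,1)$ by $M_m(1,2)$ using exchange symmetry. By shift invariance, $m\psi(s)$ is the corresponding integral for $M$ over the event that the first contact lies in $[1,m]$. The two integrands are bounded, and they differ only if there are contacts both inside and outside $[1,m]$. That event has measure at most $C\sum_{k\in[1,m],\,k'\notin[1,m]}|k-k'|^{-D/2}\le C\sqrt m$.

## IV. SHARP ERROR BOUNDS FOR THE FILTER

From now on the model and $R$ are fixed, and

$$n\to\infty,\qquad N\sigma^{D-2}\to\lambda\in(0,\infty). \tag{12}$$

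Both theorems rest on the evolution of a power sum of the weights over an *epoch* of $T$ time units. Condition on the particles and data up to the start of the epoch, which is an integer time, and normalize the current weights $w$. Let $w'$ be the unnormalized weights at its end. Let $\bar m\in[e^{-LT},1]$ be the mean of $\sum_iw_i'$ given the new data. For $\beta=1+s$ put

$$S=\sum_iw_i^2,\quad V=\sum_iw_i^\beta,\quad \rho=\frac{\sum_iw_i'}{\bar m},\quad Y=\frac{\sum_i(w_i')^\beta}{\bar m^\beta}.$$

After normalization the new power sum is $V'=Y/\rho^\beta$. Proposition 2 gives

$$\mathbb E\rho=1,\qquad \operatorname{Var}\rho\le C_TS,\qquad \mathbb P(\rho<\eta e^{-LT})\le e\eta S\quad(\eta\le e^{-3}), \tag{13}$$

$$\mathbb E[Y;\mathcal A]\le C_TV\sqrt{\mathbb P(\mathcal A)}\qquad(s\ge0). \tag{14}$$

*Proposition 3:* For large $n$ there is a set of *good* particle configurations, of probability at least $1-N^{-2}$, with the following property. Fix $T$ and $s\in[-1/2,1]$, and let $a_T=e^{-\lambda\psi(s)T}\Phi_T(s)$. For all large $n$, all good starting configurations, and all normalized $w$,

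$$c\,a_TV\le\mathbb EY\le Ca_TV+C_TN^{-s}\qquad(s>0), \tag{15}$$

$$\mathbb EY\le Ca_TV\qquad(s<0). \tag{16}$$

The constants $c$ and $C$ do not depend on $T$.

*Proof:* See Appendices II and III.

Write $\Delta=\Lambda-\lambda\psi$, so that $T^{-1}\log a_T\to\Delta(s)$. This function is strictly convex, with $\Delta(0)=0$ and $\Delta'(0)=I-\lambda\chi$.

*Theorem 1:* For the model of Section II-A, a finite cutoff $R$, and the limit (12), let

$$\gamma=\max\{s\in[0,1]:\ \Lambda(s)\le\lambda\psi(s)\}. \tag{17}$$

Then

$$\sup_t\mathrm{MSE}_t=N^{-\gamma+o(1)} \tag{18}$$

and the same holds for $\limsup_{t\to\infty}\mathrm{MSE}_t$. The exponent is positive if and only if $\lambda\chi>I$. If $\lambda\psi(1)>\Lambda(1)$, then $1/N\le\mathrm{MSE}_t\le C/N$ for all $t$ and all large $n$.

*Proof:* By strict convexity, $\Delta<0$ on $(0,\gamma)$ and $\Delta>0$ on $(\gamma,1]$. Also, $\gamma>0$ exactly when $\Delta'(0)<0$. In view of (8) and $S_t\ge1/N$, it suffices to prove, for $0<s\le1$,

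$$\Delta(s)<0\ \Longrightarrow\ \sup_t\mathbb ES_t\le CN^{-s}, \tag{19}$$

$$\Delta(s)>0\ \Longrightarrow\ \limsup_t\mathbb ES_t\ge cN^{-s}. \tag{20}$$

For such $s$ we have $S\le V$ and $N^{-s}\le V\le1$.

Suppose $\Delta(s)<0$. Split according to whether $\rho\ge1/2$, $e^{-LT-3}\le\rho<1/2$, or $\rho<e^{-LT-3}$. From a good configuration, (13)–(15) give

$$\mathbb EV'\le\big(4Ca_T+C_T\sqrt V+e^{-2}\big)V+C_TN^{-s}.$$

Choose $T$, and then $v\in(0,1)$, so that

$$\mathbb EV'\le V/2+C_TN^{-s}\qquad\text{when }V\le v. \tag{21}$$

To handle larger $V$, take an epoch whose length $T'$ is a multiple of $T$. Choose it so long that $\mathbb EY\le v/16$ from every good configuration when $n$ is large. For this epoch,

$$\mathbb E[\rho;V'>v/2]\le\frac12+\frac2v\,\mathbb E[\rho^{-s}Y;\rho\ge1/2]\le\frac34.$$

Since $\mathbb E\rho=1$, the Cauchy–Schwarz inequality yields

$$\mathbb P(V'\le v/2)\ge\frac1{16\,\mathbb E\rho^2}\ge c. \tag{22}$$

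Let $U_t=\min(V,v)$, evaluated at time $t$. Over an epoch of length $T$ with a good start, its conditional mean increases by at most $C_TN^{-s}$. This follows from (21) if $V\le v$, and from the cap otherwise.

Now consider an interval of length $T'$. If it starts with $V\le v$, use (21) for its first $T$ units and the preceding observation for the rest. If it starts with $V>v$, use (22). Each epoch has a bad start with probability at most $N^{-2}$, so

$$\mathbb EU_{t+T'}\le(1-c)\mathbb EU_t+CN^{-s}.$$

Since $U_0\le N^{-s}$ and $S\le U/v$, this proves (19) at multiples of $T'$. Proposition 2 b) and c) give $\mathbb ES_{t+1}\le C\,\mathbb ES_t$, which covers the other times.

Next suppose $\Delta(s)>0$. We have $V'\ge\frac14Y\mathbf 1\{\rho\le2\}$. From a good configuration, (13)–(15) give

$$\mathbb EV'\ge\big(c\,a_T-C_T\sqrt S\big)V.$$

Choose $T$, and then $v>0$, so that the right side is at least $2V$ when $S\le v$. Taking expectations,

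$$\mathbb EV_{t+T}\ge2\mathbb EV_t-2\mathbb P(S_t>v)-2N^{-2}.$$

Take the upper limit in $t$ and use $N^{-s}\le V_t\le1$. We obtain

$$\limsup_t\mathbb P(S_t>v)\ge N^{-s}/2-N^{-2},$$

which proves (20). $\square$

When $\gamma=0$, Theorem 1 excludes only polynomial convergence. Strictly below the critical density, the error does not tend to zero at all.

*Theorem 2:* Under the assumptions of Theorem 1, suppose $\lambda\chi<I$. There are $c,C>0$ such that, for all large $n$, the average of $\mathbb ES_t$ over any $C\log N$ or more consecutive times is at least $c$. The same holds for $\mathrm{MSE}_t$.

*Proof:* Since $\Delta'(0)>0$, there is $s\in(-1/2,0)$ with $\Delta(s)<0$. Now $0\le\log V\le\log N$, and

$$\log V'-\log V\le\log(Y/V)+\log^+(1/\rho).$$

Splitting the following integral at $e^{-LT-3}$ and using (13) gives

$$\mathbb E\log^+(1/\rho)=\int_0^1\mathbb P(\rho<r)\,\frac{dr}r\le C_T\sqrt S.$$

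Choose $T$ so that $Ca_T\le e^{-1}$ in (16). By Jensen's inequality, the expected increment of $\log V$ from a good configuration is at most $-1+C_T\sqrt S$. Bad configurations change the unconditional mean by $O(N^{-2}\log N)$. Summing over $P$ consecutive epochs starting at any time $t$,

$$-\log N\le-\frac P2+C_T\sum_{p=0}^{P-1}\mathbb E\sqrt{S_{t+pT}}.$$

For $P\ge4\log N$, the average of $\mathbb ES_{t+pT}$ is therefore at least $(4C_T)^{-2}$. These times form a fixed fraction of the interval, and (8) completes the proof. $\square$

## V. ANALYSIS OF THE BOUNDS AND CHOOSING THE NUMBER OF PARTICLES

### A. The Three Regimes

Assume $I>0$, and put $\lambda_1=I/\chi$ and $\lambda_2=\Lambda(1)/\psi(1)$.

| Particle density | Worst mean square error over time |
|---|---|
| $\lambda<\lambda_1$ | bounded away from zero |
| $\lambda_1<\lambda<\lambda_2$ | $N^{-\gamma+o(1)}$, where $\gamma\in(0,1)$ solves $\Lambda(\gamma)=\lambda\psi(\gamma)$ |
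| $\lambda>\lambda_2$ | of order $1/N$ |

At $\lambda=\lambda_1$ we obtain only $N^{-o(1)}$. The equivalence described in the Introduction is thus proved for $\lambda\ne\lambda_1$, and convergence at the critical point remains open.

The middle regime is never empty. The binary entropy is at least $4a(1-a)\log2$, so $\chi\ge2\log2\cdot\psi(1)$. Together with $\Lambda(1)\ge I$, this gives

$$\lambda_2\ge(2\log2)\,\lambda_1>1.38\,\lambda_1.$$

The proof of (20) explains the slower rate in this regime. At arbitrarily late times, with probability $N^{-\gamma+o(1)}$, a single particle holds a fixed fraction of the total weight.

### B. Choosing $N$

The criterion separates the model from the algorithm. The drift and the likelihood enter only through $\Lambda$, while $\psi$ depends only on $D$ and $R$. By (11), $\psi$ can be tabulated once by simulating two random walks. Since (4) implies $\Lambda(1)\le L$, any $\lambda>L/\psi(1)$ gives the Monte Carlo rate for large $n$.

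The requirement $N\asymp\sigma^{2-D}$ is the price of independent trajectories that ignore the data. A bootstrap filter that resamples once per measurement has no such requirement under (4) and (5) [6].

## VI. CONCLUSION

For the model studied here, marginalization replaces resampling when the encounter entropy rate $\lambda\chi$ exceeds the information rate $I$, and fails to do so when it is smaller. The Rényi version of the same comparison gives the exact error exponent. The results are asymptotic, and we report no experiments. They do not cover $D\le2$, an infinite cutoff, unbounded log-likelihoods, or noncompact state spaces.

## APPENDIX I
## PROOF OF PROPOSITION 2

Consider one step with current weights $w_i$. Let $W_i(y)=\sum_jB_k(i,j)w_j$ when $x_k^i=y$. It equals a common weighted average for $i\in J(y)$, and equals $w_i$ otherwise. Hence, for any function $\zeta$,

$$\sum_i\phi_i(y)\,(w_i-W_i(y))\,\zeta(W_i(y))=0. \tag{23}$$

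a) Assume $|h|\le1$, and let $h_k$ be $Qh$ computed from step $k$ onward. By (23) with $\zeta=1$, the sum $\sum_iw_k^ih_k(x_k^i)$ is a martingale. By (23) with $\zeta(W)=W$,

$$\epsilon:=\sum_i\phi_i(w_i-W_i)^2=\sum_i\phi_i(w_i^2-W_i^2).$$

The step therefore decreases $\|w\|_2^2$ in conditional mean by at least $\int\epsilon$.

Put $\varphi=g_kh_k$ and $G_k=\sum_i(w_k^ih_k(x_k^i))^2$. The new particles are conditionally independent, so the conditional variance of the martingale increment is at most

$$2\int\epsilon\varphi^2+2\sum_iw_i^2\operatorname{Var}_{\phi_i}\varphi=4\int\epsilon\varphi^2+2\big(\mathbb E[G_k|\text{past}]-G_{k-1}\big).$$

Summing over the steps bounds the variance by $4(S-\mathbb E\|w'\|_2^2)+2\mathbb E\|w'\|_2^2\le4S$.

b) By (4) it suffices to take all $g_k=1$ and to bound $\mathbb P(\sum w_i'<\eta)$. For $r>0$, (23) gives

$$\sum_i\int\phi_i\,\frac{1+rw_i}{1+rW_i}=N.$$

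By the arithmetic–geometric mean inequality, the product of these $N$ integrals is at most one. Thus $\prod_i(1+rw_k^i)^{-1}$ is a supermartingale. Let $u=S^{-1/2}\ge1$. Since $w_j\le1/u$, concavity of the logarithm gives

$$\mathbb Ee^{-r\sum w_i'}\le\prod_j(1+rw_j)^{-1}\le(1+r/u)^{-u}.$$

Taking $r=u/\eta$ yields $\mathbb P(\sum w_i'<\eta)\le(e\eta)^u\le e\eta\,e^{-2(u-1)}\le e\eta S$.

c) Write $w'=Aw$. The rows of $A$ sum to at most one, so $\sum_i(w_i')^\beta\le\sum_jw_j^\beta\sum_iA(i,j)$. By a), each column sum has second moment at most 5. The Cauchy–Schwarz inequality gives the claim.

For the lower bound in (8), give $h$ independent random signs on the cells $F$ of a partition. Then

$$\mathrm{MSE}_t\ge\mathbb E\sum_F(\hat\pi_tF-\pi_tF)^2\ge\mathbb ES_t-2\,\mathbb E\max_F\pi_tF.$$

The density of $\pi_t$ is bounded, so the last term vanishes as the partition is refined.

For the upper bound we follow [6]. Fix the data. Let $\tilde\pi_u$ be the exact update of $\hat\pi_{u-1}$ over one time unit, with $\tilde\pi_0=\pi_0$. Both the numerator and the denominator of $\hat\pi_uh$ are covered by a), and the denominator has mean at least $e^{-L}$. The identity

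$$\frac XZ-\frac{\mathbb EX}{\mathbb EZ}=\frac{X-\mathbb EX-(X/Z)(Z-\mathbb EZ)}{\mathbb EZ}$$

gives $\mathbb E(\hat\pi_uh-\tilde\pi_uh)^2\le C\|h\|_\infty^2\mathbb ES_{u-1}$, where $S_{-1}=1/N$.

Let $Q$ run from time $u$ to time $t$, and put $q=Q1$ and $\Psi(\mu)=\mu Qh/\mu q$, with $|h|\le1$. By (5), $\sup q\le C\inf q$. Also by (5), each unit-time transition of the state conditioned on the data has a minorizing measure of mass $c$. Hence $Qh/q$ has oscillation at most $2(1-c)^{t-u}$. Therefore

$$\Psi(\hat\pi_u)-\Psi(\tilde\pi_u)=\frac{(\hat\pi_u-\tilde\pi_u)\big(Qh-q\Psi(\tilde\pi_u)\big)}{\hat\pi_uq}$$

has second moment at most $C(1-c)^{2(t-u)}\mathbb ES_{u-1}$. Here we use that, given the data, the test function is known at time $u-1$. These differences sum over $u$ to $\hat\pi_th-\pi_th$. Averaging over the data and applying Minkowski's inequality proves (8). $\square$

## APPENDIX II
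## EVOLUTION OF A SINGLE WEIGHT

Fix $T$ and the data, and number the steps from the start of the epoch. In this appendix constants may depend on $T$, except in the definition of regularity. Note that $N\sigma^D=(\lambda+o(1))/n$.

### A. Regular Configurations

Let $k_0=\lceil n^{1/(4D)}\rceil$. Call two particles *neighbors* if they start within distance $4k_0\sigma\log n$. A configuration is *regular* if each particle has at most $5D$ neighbors, itself included, and for all $k\ge1$

$$\sigma^D\sup_y\Big|\sum_lK^k(x_0^l,y)-N\Big|\le\delta_k:=C\sigma^D\big(\sqrt{N\kappa_k\log n}+\kappa_k\log n\big). \tag{24}$$

Independent uniform particles are regular with probability at least $1-N^{-4}$. Indeed, a particle has on average at most $n^{-1/2}$ other neighbors, so the first condition fails with probability at most $Nn^{-5D/2}$. For $k\le n$, (24) follows from Bernstein's inequality on a net of polynomial size, since $K^k(x,\cdot)$ has Lipschitz constant $O(\sigma^{-D-1})$. For $k>n$ the left side cannot increase, since $K$ is doubly stochastic.

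Condition on a regular start. The particle paths are then independent. Two particles are *in contact* at step $k$ if their sources $f(x_{k-1}^i)$ and $f(x_{k-1}^l)$ are within $2R\sigma$. The expected number of particles in contact at step $k>k_0$ with any prescribed source is at most $\theta_k:=C(1/n+\delta_{k-1})$. Since $\sum_{k=k_0}^{Tn}\sigma^D\kappa_k\le Ck_0^{-1/2}$, we have

$$\sum_{k=k_0}^{Tn}\delta_k\le n^{-c},\qquad \sum_{k=k_0+1}^{Tn}\theta_k\le C,\qquad \max_{k>k_0}\theta_k\le n^{-c}. \tag{25}$$

Let $\Omega$ be the event that all particle noise vectors in the epoch have norm at most $\log n$. Its complement has probability smaller than any power of $1/n$.

### B. Clusters

Let $\tilde A_k$ be the matrix that propagates the weights from step $k_0$ to step $k$, and write $\tilde A=\tilde A_{Tn}$. Fix a label $j$. Its *cluster* starts as $\mathcal C_{k_0}=\{j\}$. At step $k$ it acquires every label in contact with a member of $\mathcal C_{k-1}$. Column $j$ of $\tilde A_k$ is supported on $\mathcal C_k$. Write $\mathcal C=\mathcal C_{Tn}$.

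We repeatedly use *deletion*. Remove some labels other than $j$ from the system. The resulting cluster and column are independent of the removed paths, and that cluster is contained in the original one. Until a removed label joins the original cluster, both the cluster and the column are unchanged. For the column this holds because any two members of a set $J(y)$ are in contact. A superscript $-l$ denotes deletion of $l$.

If $r$ labels join at step $k$, then deleting $q$ labels at a time gives

$$\mathbb E\big[|\mathcal C_{k-1}|^{p-q}\,r(r-1)\cdots(r-q+1)\big]\le\theta_k^q\,\mathbb E|\mathcal C_{k-1}|^p$$

for integers $1\le q\le p$. Hence $\mathbb E|\mathcal C_k|^p\le(1+C_p\theta_k)\mathbb E|\mathcal C_{k-1}|^p$, and (25) gives

$$\mathbb E|\mathcal C|^p\le C_p\qquad\text{for every }p. \tag{26}$$

### C. The Limit of a Column

*Lemma 1:* Let $\beta=1+s\in[1/2,2]$, and let $h_k(x)=\mathbb E[\prod_{k<k'\le Tn}g_{k'}(x_{k'})^\beta\mid x_k=x]$. Uniformly in $j$, the data, and the regular start,

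$$\mathbb E\sum_i\tilde A(i,j)^\beta=e^{-\lambda\psi(s)T}h_0(x_0^j)+o(1). \tag{27}$$

*Proof:* Put $u_k(i)=\tilde A_k(i,j)^\beta\le1$ and $Z_k=\sum_iu_k(i)h_k(x_k^i)$. Then $\mathbb EZ_{k_0}=h_0(x_0^j)$, and we must find $\mathbb EZ_{Tn}$. Divide $(k_0,Tn]$ into *stages* of $m$ steps, the last possibly shorter. We let $n\to\infty$ with $m$ fixed, and then let $m\to\infty$.

*1) Repeated contacts.* Let $\Gamma$ count the tuples $(l,i',i,k',k)$ with the following properties: $l\ne j$, the steps $k'<k$ lie in different stages, $i',i\in\mathcal C^{-l}$, and $l$ is in contact with $i'$ at $k'$ and with $i$ at $k$. By deletion, the Markov property of path $l$, and (5),

$$\mathbb E\Gamma\le C\,\mathbb E|\mathcal C|^2\sum_{k'}\theta_{k'}\sum_{k\text{ in a later stage}}(k-k')^{-D/2}\le Cm^{-1/2}+o(1). \tag{28}$$

*2) Reduction to pairs.* Consider a stage $(k,k+m]$. Let $Z^\circ$ be the value that $Z_{k+m}$ would have if the matrices $B$ of this stage were the identity. Then $\mathbb EZ^\circ=\mathbb EZ_k$.

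Let $\Xi_{il}$ be the value of $Z_{k+m}-Z^\circ$ in the system containing only $i$ and $l$, started at step $k$ with weights 1 and 0. It is bounded, and it vanishes unless the two particles have a contact in the stage. We claim that

$$Z_{k+m}-Z^\circ=\sum_{l\ne j}\sum_{i\ne l}u_k^{-l}(i)\,\Xi_{il}+e_k,\qquad \sum_{\text{stages}}\mathbb E|e_k|\le Cm^{-1/2}+o(1). \tag{29}$$

Call a pair *active* if it has a contact during the stage at which one of its members is already in the cluster. First restrict the sum in (29) to $l\notin\mathcal C_k$, for which $u_k^{-l}=u_k$. This restricted sum equals $Z_{k+m}-Z^\circ$ if there is no active pair, or if there is just one and it is not contained in $\mathcal C_k$. In every case, both quantities are bounded by a constant times the number of active pairs.

Call the stage *crowded* if at least two labels join, or if a joining label has contacts with two members of $\mathcal C_k$. On $\Omega$, a crowded stage has two labels that are, at step $k$, within $\sigma\log^2n$ of the cluster obtained by deleting both. In the first case, take the first two labels to join. In the second, take the joining label and whichever of the two members joined later, breaking ties arbitrarily.

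By deletion, this event has probability at most $C\theta_{k+1}^2\log^{4D}n$. By (25), these probabilities sum to $O(n^{-c})$. A stage has at most $|\mathcal C|^2$ active pairs. By (26), $|\mathcal C|$ exceeds any fixed positive power of $n$ with superpolynomially small probability. Crowded stages and $\Omega^c$ therefore contribute $o(1)$ to the total error.

In a stage that is not crowded, the error is at most a constant times the number of active pairs contained in $\mathcal C_k$. Each such pair is counted by $\Gamma$, with $l$ the member that joined later and $k'$ its joining step. The nonzero terms of (29) with $l\in\mathcal C_k$ are also counted by $\Gamma$. Thus (28) proves (29).

*3) Averaging over the partner.* Let $\bar\Xi(x,y)$ be the mean of $\Xi_{il}$ given the positions $x,y$ at step $k$. A uniformly started particle remains uniform, so $\int|\bar\Xi(x,y)|dy\le Cm\sigma^D$. By independence, the sum in (29) has mean

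$$\sum_{l\ne j}\mathbb E\sum_iu_k^{-l}(i)\int K^k(x_0^l,y)\,\bar\Xi(x_k^i,y)\,dy.$$

Replacing $u_k^{-l}$ by $u_k$ affects only $l\in\mathcal C_k$, and costs at most $Cm\sigma^D\kappa_k\mathbb E|\mathcal C|^2\le Cm\delta_k$. Replacing $\sum_{l\ne j}K^k(x_0^l,y)$ by $N$ costs another $Cm\delta_k$. By (25), these errors sum to $o(1)$. What remains is

$$N\,\mathbb E\sum_iu_k(i)\int\bar\Xi(x_k^i,y)\,dy. \tag{30}$$

*4) The two-particle limit.* There are $O(k_0)$ stages with a measurement in $(k,k+m+k_0]$. For each, (30) is $O(m/n)$, so they may be ignored.

Consider any other stage. The relative entropy between $k_0$ steps of (1) and of a driftless walk is $O(k_0/n)$. Comparing two shifted Gaussians therefore gives

$$|h_{k+m}(x)-h_{k+m}(x')|\le\frac{d(x,x')}{\sigma\sqrt{k_0}}+o(1),\qquad h_k=K^mh_{k+m}.$$

Rescale space by $1/\sigma$. The drift over the stage tends to zero, and the entries (7) are almost everywhere continuous in the positions. The integrand is dominated by a constant times the indicator that the driftless walks come within $2R+1$ during the stage, which is integrable. Hence, uniformly in $x$,

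$$\sigma^{-D}\int\bar\Xi(x,y)\,dy=-\psi_m(s)h_k(x)+o(1).$$

Combining the four parts,

$$\mathbb EZ_{k+m}=\big(1-\lambda\psi_m(s)/n\big)\mathbb EZ_k+e_k',\qquad \sum_{\text{stages}}|e_k'|\le Cm^{-1/2}+o(1).$$

There are $(1+o(1))Tn/m$ stages, and $|\psi_m(s)|\le Cm$. Iterating, and then using (11) as $m\to\infty$, proves (27). $\square$

## APPENDIX III
## PROOF OF PROPOSITION 3

Call a configuration *good* if it is regular and, started from it, the configuration at step $k_0$ is regular with probability at least $1-1/N$. By Markov's inequality, good configurations have probability at least $1-N^{-2}$.

Fix the data. Let $\mathcal Z=\int h_0$ and $\alpha=e^{-\lambda\psi(s)T}\mathcal Z$. By (5), both $h_0$ and $h_{k_0}$ are within constant factors of $\mathcal Z$, with constants independent of $T$. Since $\mathcal Z\ge e^{-2LT}$, errors that are $o(1)$ for fixed $T$ are eventually negligible compared with $\alpha$. Write $\|w\|^\beta=\sum_iw_i^\beta$.

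*1) The first $k_0$ steps.* On $\Omega$, a particle moves at most $2\sigma\log n$ per step, and weight is passed over at most the same distance. The weight of particle $i$ at step $k_0$ is therefore at most

$$\tilde w_i:=\max\{w_j:\ j\text{ is a neighbor of }i\}.$$

So $w'\le\tilde A\tilde w$ on $\Omega$. The vector $\tilde w$ is known at the start of the epoch, and it satisfies $\|\tilde w\|^\beta\le5DV$ and $\sum_i\tilde w_i\le5D$. Since $\|w'\|^\beta\le NV$ always, $\Omega^c$ contributes $o(1)V$.

*2) Upper bound for $s<0$.* Subadditivity of $x^\beta$ and Lemma 1 give $\mathbb E\|w'\|^\beta\le C\alpha V$.

*3) Upper bound for $s>0$.* Let $\mathcal H=\{j:\tilde w_j>5D/(\varepsilon N)\}$, so that $|\mathcal H|\le\varepsilon N$. Split $\tilde w$ into its parts on and off $\mathcal H$, at the cost of a factor 2. The rows of $\tilde A$ sum to at most one, so the part off $\mathcal H$ contributes at most $C_\varepsilon N^{-s}$.

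Let $\mathcal C^j$ be the cluster of $j$. Let $\mathcal A_j$ be the event that it intersects the cluster of another label of $\mathcal H$. Apply Jensen's inequality to the rows that belong to several of these clusters. The part on $\mathcal H$ then contributes at most

$$\sum_{j\in\mathcal H}\tilde w_j^\beta\Big(\sum_i\tilde A(i,j)^\beta+|\mathcal C^j|\,\mathbf 1_{\mathcal A_j}\Big). \tag{31}$$

On $\mathcal A_j$, a path of distinct labels leads from $j$ to another label of $\mathcal H$. Its contact steps form a strictly increasing sequence followed by a strictly decreasing one, where either may be empty. Integrate the independent trajectories one at a time, starting from the far end. This gives

$$\mathbb P(\mathcal A_j)\le\Big(\sum_k\min(\theta_k,\,C\varepsilon N\sigma^D\kappa_{k-1})\Big)\prod_k(1+\theta_k)^2\le C_T\big(\tau+\varepsilon\tau^{-D/2}\big)+o(1)$$

for any $\tau\in(0,1)$, by splitting the sum at $\tau n$.

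Choose $\tau$ and then $\varepsilon$, depending on $T$ but not on the data. By (26) we can arrange $\mathbb E[|\mathcal C^j|;\mathcal A_j]\le\alpha$. Lemma 1 and (31) now give

$$\mathbb E\|w'\|^\beta\le C\alpha V+C_TN^{-s}.$$

*4) Lower bound for $s>0$.* Let $A^0$ propagate the weights over the first $k_0$ steps. Let $Y_l$ be the sum of the $\beta$th powers of column $l$ of the matrix from step $2k_0$ to step $Tn$. By superadditivity,

$$\|w'\|^\beta\ge\sum_jw_j^\beta\sum_{l\text{ neighbor of }j}A^0(l,j)^\beta\,Y_l\,\mathbf 1\{l\text{ has no contact in }(k_0,2k_0]\}.$$

By (25), the indicator fails with probability $o(1)$. Proposition 2 a) gives $\mathbb EY_l^2\le5$, so removing the indicator changes the mean by $o(1)V$.

The proof of Lemma 1 is unchanged if the origin is moved to step $k_0$. Hence the conditional mean of $Y_l$ is at least $c\alpha$ whenever the configuration at step $k_0$ is regular, which has probability $1-o(1)$.

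Column $j$ of $A^0$ has expected sum one, and on $\Omega$ it is supported on at most $5D$ neighbors of $j$. By Jensen's inequality, the expected sum of $A^0(l,j)^\beta$ over these neighbors, on the event of regularity, is at least $(5D)^{-s}-o(1)$. Thus $\mathbb E\|w'\|^\beta\ge c\alpha V$.

*5) Averaging over the data.* Let $p(z)$ be the stationary density of the epoch's data under (1). By (5), both $\bar m$ and the conditional density of these data given the past are within constant factors of $p(z)$, uniformly in $T$. The mean of $\mathcal Z/\bar m^\beta$ is therefore within constant factors of

$$\int\mathcal Z(z)\,p(z)^{-s}\,dz,$$

where the integral is taken against the reference measure of the data. By Section II-B this integral tends to $\Phi_T(s)$. Dividing the bounds of parts 2)–4) by $\bar m^\beta$ and averaging gives (15) and (16). $\square$
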